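\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{\Delta}}

\begin{document}

\title{A Short Proof of Heavy Traffic Optimality for Cloud Computing
Clusters with Identical Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud computing cluster must route each arriving job to a server and decide
which waiting jobs each server runs. Maguluri, Srikant and Ying showed that,
with identical servers, join-the-shortest-queue or power-of-two-choices routing
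combined with MaxWeight scheduling asymptotically minimizes the mean
steady-state workload as the arrival rate approaches a relative interior point
of a facet of the capacity region. We give a short, self-contained proof. It
uses the one-step drifts of three squared distances and does without the
higher-moment bounds of state-space collapse. The arrivals are i.i.d.\ over time
and need not be bounded: it is enough that their squares be uniformly
integrable. An example shows that bounded second moments alone are not enough.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cloud provider runs its users' jobs on servers with limited processing power,
memory and storage. Only certain combinations of jobs fit on a server at the
same time, and the other jobs wait. In the model of \cite{MSY12}, a job is
assigned to a server when it arrives, and each server then schedules its own
jobs preemptively. Join-the-shortest-queue (JSQ) routing with MaxWeight
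scheduling \cite{TE} stabilizes this system at every arrival rate in the
interior of the capacity region \cite{MSY12}.

Maguluri, Srikant and Ying \cite[Proposition 1]{MSY} found the mean queue length
under this policy in heavy traffic. Their servers are identical, and their
arrival rate is at distance $\epsilon$ from a relative interior point of a facet
of the capacity region. Call the total backlog, weighted by the normal of that
facet, the \emph{workload}. Their result is that no policy has a smaller mean
workload, to first order in $1/\epsilon$.

Results of this kind are usually derived from state-space collapse, the property
that the queue length vector stays near a line. Stolyar \cite{Sto} took this
route for MaxWeight in the diffusion limit. The proof in \cite{MSY} follows the
steady-state method of Eryilmaz and Srikant \cite{ES}. It obtains a lower bound
from an auxiliary single-server queue, and bounds all moments of the distance
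from the line by Hajek's exponential drift theorem \cite{Haj}. It then uses the
second moment twice, once for schedules off the facet and once for unused
service. Later treatments of routing and of scheduling use transforms \cite{HM}
(see the tutorial \cite{VJHM}), Stein's method \cite{ZS}, or a sharper drift
calculation \cite{HVM}. In \cite{HM,ZS,HVM}, the higher-moment collapse bounds
remain an input to the analysis of JSQ and MaxWeight.

In this paper, we show that these bounds are not needed. Let $w$ be the
workload, $r$ the distance from the line, and $\ell$ the service capacity lost
in a time slot, for whatever reason. The proof in Section \ref{sec:main}
computes the drifts of three squares.
\begin{enumerate}
\item[(1)] \emph{Lower bound:} The drift of $w^2$ gives an exact formula for the
mean workload under any policy. The formula contains the lower bound, and it
reduces the upper bound to $\E[w\ell]\to0$.
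\item[(2)] \emph{Stability:} The drift of $w^2+r^2$ shows that a steady state
exists. The same inequality gives $\E[r]=O(1)$, and this is the only moment of
$r$ that we use.
\item[(3)] \emph{Upper bound:} The product $w\ell$ appears \emph{with a minus
sign} in the drift of $((r-T)^+)^2$, where $T$ is a threshold. Setting this
drift to zero bounds $w\ell$ directly, away from the line. Near the line,
capacity is lost only when $w$ is small.
\end{enumerate}

The simplification comes from step (3), which we have not seen elsewhere. The
other ingredients are known. Step (1) is Kingman's calculation \cite{Kin}, as
used in \cite{ES}, and the product of workload and unused service is singled out
in \cite{ZS}. Perturbing a service rate within the facet, and using the gap
between the facet and the schedules off it, come from \cite{ES,MSY}. The way we
bound $w\ell$ by a multiple of $1+r$ follows \cite[Claim 1]{HVM}. Test functions
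that are flat below a threshold were used for load balancing by Liu and Ying
\cite{LY}. Meyn \cite{Mey} added a quadratic penalty to a function of the
workload in order to design and analyze variants of MaxWeight.

Our limit theorem assumes that the squares of the arrivals are uniformly
integrable as $\epsilon\downarrow0$. The model in \cite{MSY} mentions only
bounded second moments, but the form of Hajek's theorem applied there requires
bounded increments. So that proof is one for uniformly bounded arrivals, a case
that we cover with the same $O(\sqrt\epsilon)$ error. Section \ref{sec:example}
shows that the limit can fail with bounded second moments alone. We do not pursue
the smaller error $O(\epsilon\log(1/\epsilon))$ obtained in \cite{ZS,HVM} for
related models.

Section \ref{sub:po2} extends the proof to power-of-two-choices routing. The
case of a single job type, which has a separate proof in \cite{MSY}, needs no
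further argument.

\subsection*{Note on Notation}
Vectors in $\mathbb{R}^J$ are in normal font. Vectors in $\mathbb{R}^{JM}$ are
bold and have one block for each server, as in $\bx=(x^1,\dots,x^M)$. Norms and
inner products are Euclidean, $x^+=\max(x,0)$, and $\I(\cdot)$ is an indicator.
We omit the time index, and a prime marks the value in the next time slot.

\section{System Model}\label{sec:model}

Time is slotted. There are $M$ identical servers and $J$ types of jobs. A
\emph{configuration} is a vector $s\in\mathbb{Z}_+^J$ such that one server has
the resources to run $s_j$ jobs of type $j$ for all $j$ at once. The set
$\mathcal{S}$ of configurations is finite and is closed under removing jobs. Let
$s_{max}$ be the largest entry of any configuration, and let $\mathcal{C}_1$ be
the convex hull of $\mathcal{S}$. The capacity region $\mathcal{C}$ is the
Minkowski sum of $M$ copies of $\mathcal{C}_1$, so
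$\mathcal{C}=M\mathcal{C}_1$ by convexity.

The size of a job is the number of slots of service it needs, which is at most
$D_{max}$. The batches of jobs arriving in different slots are i.i.d. Let $a_j$
be the total size of the type $j$ jobs in a batch, $a=(a_j)_j$ and
$\lambda=\E[a]$. Let $q_j^m$ be the total remaining size of the type $j$ jobs at
server $m$, before the arrivals of the current slot. If $a_j^m$ is the type $j$
work routed to server $m$, and $s^m\in\mathcal{S}$ counts the jobs that this
server actually runs, then
\[
\bq'=\bq+\bD,\qquad \bD=\ba-\bs,\qquad \sum_m a^m=a .
\]
A \emph{steady state} of a policy is a stationary version of the system in which
the arrivals of each slot are independent of the current state.

Fix a facet $\mathcal{F}=\{x\in\mathcal{C}:\ip{c}{x}=b\}$ of $\mathcal{C}$ with
outer unit normal $c\ge0$, and a point $\nu$ in its relative interior. Take any
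$\epsilon_0>0$ for which $\nu-\epsilon_0c$ is in the interior of $\mathcal{C}$.
We consider a family of arrival distributions, indexed by $\epsilon$, with
\begin{equation}\label{eq:ht}
\lambda=\nu-\epsilon c,\qquad 0<\epsilon\le\epsilon_0,\qquad
\sup_\epsilon\E\|a\|^2<\infty .
\end{equation}
In particular, $\lambda_j\ge\nu_j-\epsilon_0c_j>0$ for all $j$, and
$\epsilon<b$. In the notation of \cite{MSY}, $(c,b,\nu,\epsilon)$ is
$(c^{(k)},b^{(k)},\lambda^{(k)},\epsilon^{(k)})$ with
$k\in\mathcal{K}^o_\lambda$.

\section{JSQ Routing and MaxWeight Scheduling}\label{sec:main}

The policy of \cite{MSY12,MSY} is given in Algorithm \ref{alg:main}.

\begin{algorithm}
\caption{JSQ Routing and MaxWeight Scheduling}\label{alg:main}
\begin{enumerate}
\item \emph{Routing:} For each $j$, send the new type $j$ jobs to a server $m$
that minimizes $q_j^m$.
\item \emph{Scheduling:} Each server $m$ picks $\bar s^m\in\mathcal{S}$ to
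maximize $\ip{q^m}{\bar s^m}$. For one slot, it runs $\bar s_j^m$ jobs of type
$j$, or all of its type $j$ jobs if it has fewer.
\end{enumerate}
\end{algorithm}

Ties, and the choice among jobs of one type, are settled by any fixed rule,
possibly a randomized one. The list $Y$ of remaining job sizes in all the queues
is then a Markov chain on a countable set, with finitely many states for each
value of $\bq$. A queue with $q_j^m\ge D_{max}s_{max}$ holds at least $s_{max}$
jobs, and so has $s_j^m=\bar s_j^m$. Therefore
\begin{equation}\label{eq:unused}
\ip{\bq}{\bar\bs-\bs}\le K_0:=JMD_{max}s_{max}^2 .
\end{equation}

Let $\bc=(c,\dots,c)/\sqrt M$, a unit vector in $\mathbb{R}^{JM}$, and define
\[
w=\ip{\bc}{\bq},\qquad \bq_\perp=\bq-w\bc,\qquad r=\|\bq_\perp\|,\qquad
\zeta^{(\epsilon)}=\frac{\operatorname{var}\ip{c}{a}+\epsilon^2}{\sqrt M}.
\]
The main result is the following.

\begin{prop}\label{prop:main}
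Consider the cluster of identical servers in Section \ref{sec:model}, with
arrivals satisfying (\ref{eq:ht}). Every steady state of every policy satisfies
\begin{equation}\label{eq:lower}
\epsilon\,\E\ip{\bc}{\bq}\ge\frac{\zeta^{(\epsilon)}}{2}
-\frac{b\epsilon}{2\sqrt M}.
\end{equation}
Algorithm \ref{alg:main} has a steady state, and each of its steady states
satisfies
\begin{equation}\label{eq:upper}
\epsilon\,\E\ip{\bc}{\bq}\le\frac{\zeta^{(\epsilon)}}{2}+B^{(\epsilon)},\qquad
B^{(\epsilon)}=C\Big(\sqrt\epsilon
+\E\big[\|a\|^2\min(1,\sqrt\epsilon\,\|a\|)\big]\Big),
\end{equation}
where $C$ does not depend on $\epsilon$. If the variables $\|a\|^2$ are
uniformly integrable over $\epsilon$, then $B^{(\epsilon)}\to0$ as
$\epsilon\downarrow0$. If, in addition, $\zeta^{(\epsilon)}\to\zeta$, then under
Algorithm \ref{alg:main},
\begin{equation}\label{eq:limit}
\lim_{\epsilon\downarrow0}\epsilon\,\E\ip{\bc}{\bq}=\frac{\zeta}{2}.
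\end{equation}
\end{prop}

When the $a_j$ are uncorrelated with variances $\sigma_j^2$, we have
$\operatorname{var}\ip{c}{a}=\sum_jc_j^2\sigma_j^2$, which gives the constant in
\cite{MSY}. The error $B^{(\epsilon)}$ is always bounded, and so it is
$o(1/\epsilon)$ as stated there. It is $O(\sqrt\epsilon)$ if the arrivals, or
just their third moments, are uniformly bounded.

The next three subsections carry out the three steps of Section \ref{sec:intro}.

\subsection{Lower Bound}

The following standard fact lets us set the drift of a function to zero without
knowing that the function has a finite mean.

\begin{lem}\label{lem:zero}
If $Z$ and $Z'$ are nonnegative random variables with the same distribution and
$\E|Z'-Z|<\infty$, then $\E[Z'-Z]=0$.
\end{lem}
\begin{IEEEproof}
The variable $\min(Z',N)-\min(Z,N)$ has mean zero and is dominated by $|Z'-Z|$.
Let $N\to\infty$.
\end{IEEEproof}

Put $\beta=b/\sqrt M$ and $\eta=\epsilon/\sqrt M$. Define the lost capacity and
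the arrival noise by
\[
\ell=\beta-\ip{\bc}{\bs},\qquad \xi=\ip{c}{a-\lambda}/\sqrt M .
\]
Since $\sum_ms^m\in\mathcal{C}$, we have $0\le\ell\le\beta$. The noise $\xi$ has
mean zero and is independent of the current state. Under any policy,
$\ip{\bc}{\ba}=\xi+\beta-\eta$, and so
\begin{equation}\label{eq:w}
w'-w=\ip{\bc}{\bD}=\xi-\eta+\ell .
\end{equation}
In steady state, Lemma \ref{lem:zero} gives
\begin{equation}\label{eq:loss}
\E[\ell]=\eta,\qquad\text{and hence}\qquad \E[\ell^2]\le\beta\eta .
\end{equation}
If $\E[w]=\infty$, then (\ref{eq:lower}) is trivial. Otherwise, square
$w'-\ell=w+\xi-\eta$ to get
\[
w'^2-w^2=2w(\xi-\eta)+(\xi-\eta)^2+2w'\ell-\ell^2 .
\]
Each term on the right is integrable. Applying Lemma \ref{lem:zero} and
multiplying by $\sqrt M/2$, we obtain
\begin{equation}\label{eq:identity}
\epsilon\,\E[w]=\frac{\zeta^{(\epsilon)}}{2}
+\sqrt M\Big(\E[w'\ell]-\tfrac12\E[\ell^2]\Big).
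\end{equation}
Now (\ref{eq:lower}) follows from $w'\ell\ge0$ and (\ref{eq:loss}).

\subsection{Stability}

From here on, the policy is Algorithm \ref{alg:main}. The next lemma contains
everything that we need to know about its decisions.

\begin{lem}\label{lem:policy}
There are constants $\delta>0$ and $K<\infty$, independent of $\epsilon$, such
that
\begin{gather}
\E[\ip{\bq}{\bD}\mid Y]\le K-\eta w-\delta r,\label{eq:drift}\\
w\le K(1+r)\quad\text{whenever }\ell>0 .\label{eq:cone}
\end{gather}
\end{lem}
\begin{IEEEproof}
The point $\nu/M$ is in the relative interior of the facet $\mathcal{F}/M$ of
$\mathcal{C}_1$. So we can choose $\delta>0$ such that
$\nu/M+h\in\mathcal{C}_1$ for all $h\perp c$ with $\|h\|\le\delta$, and such
that $2\delta\le\lambda_j/M$ for all $j$ and $\epsilon$.

Let $\bv=\delta\bq_\perp/r$, with $\bv=0$ if $r=0$, and let
$\bar v=\frac1M\sum_mv^m$. Then $\|\bar v\|\le\delta$, and $\bar v\perp c$
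because $\bv\perp\bc$. We compare the algorithm with the routing rates and
service rates
\[
x^m=\lambda/M+\bar v-v^m,\qquad z^m=\nu/M+\bar v .
\]
The $x^m$ are nonnegative and sum to $\lambda$, so JSQ routing gives
\begin{equation}\label{eq:route}
\E[\ip{\bq}{\ba}\mid Y]\le\ip{\bq}{\bx},
\end{equation}
the left side being $\sum_j\lambda_j\min_mq_j^m$. Each $z^m$ is in
$\mathcal{C}_1$, so MaxWeight scheduling and (\ref{eq:unused}) give
\begin{equation}\label{eq:sched}
\ip{\bq}{\bz-\bs}\le K_0 .
\end{equation}
Since $\bx-\bz=-\eta\bc-\bv$, we have $\ip{\bq}{\bx-\bz}=-\eta w-\delta r$.
Adding (\ref{eq:route}) and (\ref{eq:sched}) proves (\ref{eq:drift}) for any
$K\ge K_0$.

Next, $\ip{\bc}{\bz}=\beta$, and $\|\bz-\bs\|\le S:=s_{max}\sqrt{JM}$ because
both vectors have entries in $[0,s_{max}]$. By (\ref{eq:sched}),
\[
w\ell=\ip{w\bc}{\bz-\bs}=\ip{\bq}{\bz-\bs}-\ip{\bq_\perp}{\bz-\bs}\le K_0+Sr .
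\]
As $\bs$ ranges over the finite set $\mathcal{S}^M$, the quantity
$\beta-\ip{\bc}{\bs}$ has a smallest positive value $\gamma$. Thus
(\ref{eq:cone}) holds for any $K\ge\max(K_0,S)/\gamma$.
\end{IEEEproof}

\emph{Remark:} The arXiv version of \cite{MSY} draws the term $-\delta r$ from
the scheduler alone. That step needs each block of $\bq_\perp$ to be orthogonal
to $c$, whereas in general only the sum of the blocks is. This is why we perturb
the routing rates as well.

We also recall the Foster--Lyapunov bound (see, e.g., \cite[Chapter 14]{MT}).

\begin{lem}\label{lem:foster}
Let $Y$ be a Markov chain on a countable set. Let $V$ and $f$ be nonnegative
functions on this set, where $f$ has finite sublevel sets, and suppose that
$\E[V(Y')-V(Y)\mid Y]\le\kappa-f(Y)$ for a constant $\kappa$. Then a stationary
distribution exists, and every stationary distribution $\pi$ has
$\E_\pi[f]\le\kappa$.
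\end{lem}
\begin{IEEEproof}
Summing the drifts from an initial state $i$ gives
$\frac1t\sum_{\tau<t}\E_i[f(Y(\tau))]\le\kappa+V(i)/t$. So the time-averaged
distributions are tight, and any limit point of them is stationary. If $\pi$ is
stationary, then truncating $f$ and averaging over $i$ gives
$\E_\pi\min(f,N)\le\E_\pi\min(\kappa+V/t,N)$. Let $t\to\infty$ and then
$N\to\infty$.
\end{IEEEproof}

Enlarge $K$ so that $K\ge\max(2,S)$, and put $d=\|a\|+K$. Then $d$ is
independent of $Y$, $\E[d^2]$ is bounded uniformly in $\epsilon$, and
\begin{equation}\label{eq:d}
\|\bD\|\le d,\qquad 2K\le d^2 .
\end{equation}
By (\ref{eq:drift}) and (\ref{eq:d}),
\[
\tfrac12\E\big[\|\bq'\|^2-\|\bq\|^2\mid Y\big]
=\E\big[\ip{\bq}{\bD}+\tfrac12\|\bD\|^2\mid Y\big]
\le\E[d^2]-\eta w-\delta r .
\]
The function $\eta w+\delta r$ has finite sublevel sets, since $\|\bq\|\le w+r$.
By Lemma \ref{lem:foster}, a steady state exists, and every steady state
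satisfies
\begin{equation}\label{eq:first}
\eta\,\E[w]+\delta\,\E[r]\le\E[d^2].
\end{equation}
In particular, $\E[w]$ is finite and (\ref{eq:identity}) applies.

\subsection{Upper Bound}

It remains to bound $\E[w'\ell]$ in (\ref{eq:identity}). By (\ref{eq:w}),
$\ip{\bq_\perp}{\bD}=\ip{\bq}{\bD}-w(\xi-\eta+\ell)$, and so (\ref{eq:drift})
implies
\begin{equation}\label{eq:perp}
\E[\ip{\bq_\perp}{\bD}\mid Y]\le K-\E[w\ell\mid Y].
\end{equation}
Thus the quantity that we want to bound pushes $\bq_\perp$ toward zero. Using
$r^2$ as a test function would give only $\E[w\ell]=O(1)$, because $K$ and the
second-order term are paid in every slot. We flatten the function near zero, so
that they are paid only on a rare event.

\begin{lem}\label{lem:key}
In steady state, for every $T>0$,
\[
\E[w\ell]\le K(1+T)\eta+\E\big[d^2\,\I(r+d>T)\big].
\]
\end{lem}
\begin{IEEEproof}
Let $y=(r-T)^+$ and $\theta=y/r\in[0,1]$, with $\theta=0$ if $r=0$. Then
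$\|\theta\bq_\perp\|=y$ and $(1-\theta)r\le T$. Let $\bD_\perp$ be the component
of $\bD$ orthogonal to $\bc$. The triangle inequality gives
$r'\le T+\|\theta\bq_\perp+\bD_\perp\|$, and so
$y'\le\|\theta\bq_\perp+\bD_\perp\|$. Also $|r'-r|\le d$, so that
$y=y'=\theta=0$ when $r+d\le T$. Therefore
\[
y'^2-y^2\le2\theta\ip{\bq_\perp}{\bD}+d^2\,\I(r+d>T).
\]
The left side is at most $d(2r+d)$ in absolute value, which is integrable by
(\ref{eq:first}) and independence. So it has mean zero by Lemma \ref{lem:zero}.
Since $\theta$ is a function of $Y$, (\ref{eq:perp}) now gives
\[
\E[\theta w\ell]\le\E\big[K\theta+\tfrac12d^2\,\I(r+d>T)\big]
\le\E\big[d^2\,\I(r+d>T)\big],
\]
where the last step uses $\theta\le\I(r>T)$ and $2K\le d^2$. For the remaining
part, (\ref{eq:cone}) and (\ref{eq:loss}) give
\[
\E[(1-\theta)w\ell]\le K\,\E[(1-\theta)(1+r)\ell]\le K(1+T)\eta .
\]
Adding the two bounds proves the lemma.
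\end{IEEEproof}

We now finish the proof of Proposition \ref{prop:main}. We have $w'\le w+d$, and
$\E[d\ell]\le\sqrt{\beta\eta\,\E[d^2]}$ by the Cauchy--Schwarz inequality and
(\ref{eq:loss}). Moreover,
\[
\I(r+d>T)\le (r+K)/T+\min(1,\|a\|/T).
\]
Since $d$ and $r$ are independent, Lemma \ref{lem:key} yields
\[
\E[w'\ell]\le\sqrt{\beta\eta\,\E[d^2]}+K(1+T)\eta
+\frac{\E[d^2]\,(\E[r]+K)}{T}+\E\big[d^2\min(1,\|a\|/T)\big].
\]
Take $T=1/\sqrt\epsilon$. The first three terms are $O(\sqrt\epsilon)$, because
$\E[r]$ is bounded by (\ref{eq:first}). As $d^2\le2\|a\|^2+2K^2$, the fourth is
at most
\[
2\,\E\big[\|a\|^2\min(1,\sqrt\epsilon\,\|a\|)\big]+2K^2\sqrt\epsilon\,\E\|a\| .
\]
Substituting in (\ref{eq:identity}) proves (\ref{eq:upper}). Finally,
\[
\E\big[\|a\|^2\min(1,\sqrt\epsilon\,\|a\|)\big]
\le\epsilon^{1/4}\,\E\|a\|^2+\E\big[\|a\|^2\,\I(\|a\|>\epsilon^{-1/4})\big],
\]
which tends to zero under uniform integrability. Then (\ref{eq:lower}) and
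(\ref{eq:upper}) give (\ref{eq:limit}), and Proposition \ref{prop:main} is
proved.

\emph{Remark:} The constant $C$ depends on $\nu$ and $\epsilon_0$ only through
$\delta$. So, for small $\epsilon$, the point $\nu$ may also vary with
$\epsilon$ within a compact subset of the relative interior of $\mathcal{F}$.

\subsection{Power-of-Two-Choices Routing}\label{sub:po2}

Under this rule, the router samples two servers uniformly at random for each job
type in each slot, with or without replacement, and independently of everything
else. It sends the new jobs of that type to the shorter of the two sampled
queues.

\begin{prop}\label{prop:po2}
Proposition \ref{prop:main} holds, under the same assumptions, when JSQ is
replaced by power-of-two-choices routing in Algorithm \ref{alg:main}.
\end{prop}
\begin{IEEEproof}
The routing rule was used only to obtain (\ref{eq:route}). Fix $j$, and put
$\bar q_j=\frac1M\sum_mq_j^m$ and $\alpha=1/M^2$. The minimum of two numbers is
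their average minus half their distance. With probability at least $2\alpha$,
the two sampled queues are a longest one and a shortest one. So, given $Y$, the
expected length of the chosen queue is at most
\[
\bar q_j-\alpha\big(\max_mq_j^m-\min_mq_j^m\big)
\le(1-\alpha)\bar q_j+\alpha\min_mq_j^m .
\]
In Lemma \ref{lem:policy}, decrease $\delta$ so that
$2\delta\le\alpha\lambda_j/M$ for all $j$ and $\epsilon$. The numbers $x_j^m$
are then at least $(1-\alpha)\lambda_j/M$, and their sum over $m$ is
$\lambda_j$. Hence
\[
\sum_mx_j^mq_j^m\ge\lambda_j\big((1-\alpha)\bar q_j+\alpha\min_mq_j^m\big).
\]
Summing over $j$ gives (\ref{eq:route}).
\end{IEEEproof}

Nothing above excludes $J=1$. If each server can run $\mu$ jobs at a time, then
$c=1$, the facet is the single point $M\mu$, and $\bar v=0$ in Lemma
\ref{lem:policy}. When $a^2$ is uniformly integrable and
$\operatorname{var}(a)\to\sigma^2$, Proposition \ref{prop:po2} gives
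$\epsilon\,\E[\sum_mq^m]\to\sigma^2/2$. This is the routing-only limit of
\cite[Section IV]{MSY}.

\section{Bounded Second Moments Do Not Suffice}\label{sec:example}

In this section, we show that uniform integrability cannot simply be dropped
from Proposition \ref{prop:main}. A rare and very large batch can keep MaxWeight
off the facet for a long time.

\begin{prop}
There is a system satisfying (\ref{eq:ht}) for which (\ref{eq:limit}) fails,
although its job types are independent, their variances converge, and each
$\Pr(a_j=0)$ is bounded away from zero.
\end{prop}
\begin{IEEEproof}
Take $M=1$, $J=2$, jobs of size one, and the resource constraints
$2s_1+s_2\le6$ and $s_1+2s_2\le6$. The maximal configurations are $(3,0)$,
$(2,2)$ and $(0,3)$. Let $\nu=(1,5/2)$, so that $c=(1,2)/\sqrt5$ and
$b=6/\sqrt5$. For $L$ a large multiple of $20$, put $\epsilon=L^{-1/2}$ and
$a_1=\tilde a_1+L\chi$. Here $\tilde a_1$, $a_2$ and $\chi$ are independent,
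$\chi$ is Bernoulli with mean $L^{-2}$, and $\tilde a_1,a_2\in\{0,4\}$ have the
means that make $\lambda=\nu-\epsilon c$. Then $\Pr(a_j=0)\ge1/3$, and the
variances of $a_1$ and $a_2$ tend to $4$ and $15/4$.

Start the system in steady state, and let $n=L/20$. Let $G$ be the event that
$q_2(0)\le L/10$ and that $\chi=1$ in at least one of the slots $0,\dots,n-1$.
By (\ref{eq:first}), $\E[w]=O(\sqrt L)$, so the first condition has probability
tending to one. The second is independent of the first, and therefore
$\Pr(G)=(1+o(1))/(20L)$.

On $G$, we have $q_1(n)\ge L-3n=17L/20$ and $q_2(n)\le L/10+4n=6L/20$. Thus
$q_1(n)>2q_2(n)$, and MaxWeight picks $(3,0)$ in slot $n$. In that slot,
$\ell=3/\sqrt5$ and $w'\ge(17L/20-3)/\sqrt5$. It follows that
$\liminf\E[w'\ell]\ge51/2000$ as $L\to\infty$. By (\ref{eq:loss}) and
(\ref{eq:identity}), $\liminf\epsilon\,\E[w]\ge\zeta/2+51/2000$.
\end{IEEEproof}

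\section{Conclusions}

We gave an elementary proof that JSQ or power-of-two-choices routing with
MaxWeight scheduling minimizes the mean workload in heavy traffic. The proof
covers identical servers, limiting rates in the relative interior of a facet,
and i.i.d.\ arrivals with uniformly integrable squares. Its main point is that
the term separating the mean workload from its lower bound is a restoring term
in the drift of $\bq_\perp$. One truncated square therefore controls it, with no
input on $\|\bq_\perp\|$ beyond the first moment supplied by the stability
proof.

\end{document}
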